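# AN ELEMENTARY PROOF OF CONSISTENCY OF THE BAYES ESTIMATORS WITH RESPECT TO A BETA PROCESS BASED ON CENSORED DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the random censorship model, a beta process prior with parameters $c,\alpha$ yields Bayes estimators $\hat A_{c,\alpha}$ of the cumulative hazard function and $\hat F_{c,\alpha}$ of the distribution function. Hong and Jung(1998) stated that, for bounded $c$ and possibly discontinuous failure and censoring distributions, both estimators are consistent in mean square and almost surely, and that $\hat A_{c,\alpha}(t)$ has mean square error $O(1/n)$. We derive all four statements from one elementary fourth moment estimate, which also gives the rate $O(1/n)$ for $\hat F_{c,\alpha}(t)$. We assume that the probability of being at risk at time $t$ is positive and that $\alpha(t)$ is finite. These conditions are implicit in the bounds of Hong and Jung and cannot be omitted. The proof uses no martingales, no uniform law of large numbers and no continuity theorem for product-integrals.

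*Mathematics Subject Classification.* 62G20, 62N02.

*Key words and phrases.* Beta process, censored data, consistency, cumulative hazard function, ties, fourth moments.

## 1. Introduction and Summary.

Consider two independent sequences, the failure times $X_i$ and the censoring times $C_i$, such that

(A1) $X_1,X_2,\cdots$ are i.i.d. with distribution function $F_0$ on $[0,\infty)$,

(A2) $C_1,C_2,\cdots$ are i.i.d. with distribution function $G$ on $[0,\infty)$.

Both distributions may have atoms, including common ones. The data are $T_i=\min\{X_i,C_i\}$ and $\delta_i=1_{\{X_i\le C_i\}}$ for $i\le n$. Put

$$N(s)=\sum_{i=1}^n 1_{\{T_i\le s,\,\delta_i=1\}},\qquad Y(s)=\sum_{i=1}^n 1_{\{T_i\ge s\}},\qquad y(s)=P(T_1\ge s).\tag{1.1}$$

A distribution function $F$ has the cumulative hazard function (chf) $A$ defined by $dA(s)=dF(s)/(1-F(s-))$. Write $\Delta A(s)\in[0,1]$ for the jump of $A$ at $s$, and $A^*$ for the continuous part of $A$. When $A(t)<\infty$, the value $F(t)$ is recovered by the product-integral formula

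$$1-F(t)=\prod_{[0,t]}(1-dA)=e^{-A^*(t)}\prod_{s\le t}(1-\Delta A(s)).\tag{1.2}$$

(See Gill and Johansen(1990).) We denote the chf of $F_0$ by $A_0$.

Hjort(1990) introduced the beta process as a prior for $A$. Its parameters are a piecewise continuous function $c\ge0$ and a chf $\alpha$. The resulting Bayes estimators under squared error loss are

$$\hat A_{c,\alpha}(t)=\int_{[0,t]}\frac{c\,d\alpha+dN}{c+Y},\qquad 1-\hat F_{c,\alpha}(t)=\prod_{[0,t]}(1-d\hat A_{c,\alpha}),\tag{1.3}$$

with $0/0=0$. We take (1.3) as the definition and abbreviate the estimators to $\hat A$ and $\hat F$.

For a Dirichlet prior and continuous $F_0$ and $G$, mean square and almost sure consistency are due to Susarla and Van Ryzin(1978). Földes and Rejtő(1981) obtained uniform almost sure rates in that setting. Consistency of the whole posterior, for classes of priors containing beta processes, was studied by Kim and Lee(2001) and by Bladt and González Cázares(2025).

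Hong and Jung(1998) treated (1.3) without continuity assumptions. Their argument uses stochastic integrals with respect to a counting process martingale, inverse binomial moments, the martingale convergence theorem and continuity of the product-integral. Its almost sure part has a gap. The sequence of estimators is a martingale in $n$ when $A$ is drawn from the prior, but in general not under a fixed $F_0$, where its mean varies with $n$.

The shortest other route known to us is the usual one for the Kaplan–Meier estimator, which adapts to (1.3). It combines the Glivenko–Cantelli theorem, an integration by parts, and continuity of the product-integral in the supremum norm, which rests on the Duhamel equation. (See Gill and Johansen(1990) and Gill(1994).) This gives almost sure convergence, even uniformly on $[0,t]$, but the mean square rate needs a further argument.

Our proof replaces these steps by one observation. For $0\le u<1$, the measure $d\hat A/(1-u\Delta\hat A)$ has the same form as $d\hat A$: the numerator is $c\,d\alpha+dN$, and the denominator is a bounded term plus a sum of $n$ independent variables with values in $[0,1]$. Taking $u=0$ gives $\hat A$, and averaging over $u$ gives $-\log(1-\hat F)$. A single estimate, lemma 2.2, therefore controls both estimators in both modes of convergence.

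The individual devices are classical. Taking logarithms and replacing the number at risk by its mean go back at least to Breslow and Crowley(1974), and our moment calculation is in the spirit of Susarla and Van Ryzin(1978). The variable $u$ is an analytic form of spreading an atom over an interval; compare Major and Rejtő(1988), and the treatment of ties in Efron(1977). The passage from fourth moments to almost sure convergence is Cantelli's proof of the strong law. The contribution here is to combine these devices into one estimate.

Throughout, $t\ge0$ is any fixed time such that

$$p:=y(t)>0\quad\text{and}\quad\alpha(t)<\infty.\tag{1.4}$$

Hong and Jung state their results for every $t\ge0$, but their bounds (2.10)–(2.13) are all finite only under (1.4). Neither condition can be omitted. If $\alpha(t)=\infty$ and $c\equiv1$, then $\hat A(t)=\infty$. If $p=0$, then $Y(t)=0$ almost surely. In that case take $c\equiv1$ and $\alpha(s)=s$, and then add to $\alpha$ a jump of size $1/2$ at $t$. For every $n$, this raises $\hat A(t)$ by $1/2$ and halves $1-\hat F(t)$. So the two priors cannot both give consistent estimators of a finite $A_0(t)$, or of a value $F_0(t)<1$.

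Mean square consistency is proved in section 2 and almost sure consistency in section 3. The theorems and corollaries carry the same numbers as in Hong and Jung(1998).

## 2. Mean square consistency

Like Hong and Jung, we assume that

(A3) there is a constant $K$ such that $0\le c(s)\le K$ for all $s\ge0$.

Independence of $X_1$ and $C_1$ gives $y(s)=(1-F_0(s-))(1-G(s-))$ and, on $[0,t]$,

$$P(T_1\in ds,\ \delta_1=1)=(1-G(s-))\,dF_0(s)=y(s)\,dA_0(s).\tag{2.1}$$

In particular $A_0(t)\le1/p$.

Write $\|Z\|_4=(EZ^4)^{1/4}$. Let $\xi_1,\cdots,\xi_m$ be independent with values in $[0,1]$. Their second and fourth central moments are at most $1/4$, so expanding the fourth power gives

$$\Big\|\sum_{j=1}^m(\xi_j-E\xi_j)\Big\|_4\le\Big(\frac m4+\frac{3m(m-1)}{16}\Big)^{1/4}\le\sqrt m.\tag{2.2}$$

By (2.2) and Markov's inequality, the event $B_n=\{Y(t)\ge np/2\}$ satisfies

$$P(B_n^c)\le\frac{16}{p^4n^2}.\tag{2.3}$$

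For $0\le u<1$ and a Borel set $J\subset[0,t]$, define

$$D_u(J)=\int_J\frac{d\hat A}{1-u\Delta\hat A}-\int_J\frac{dA_0}{1-u\Delta A_0}.$$

Then $\hat A(t)-A_0(t)=D_0([0,t])$. The first lemma bounds the error of $\hat F$ by quantities of the same kind.

**Lemma 2.1.** *Under (1.4),*

$$|\hat F(t)-F_0(t)|\le|D_0(\{t\})|+\int_0^1|D_u([0,t))|\,du.$$

*Proof.* For $0\le x\le1$ we have $-\log(1-x)=\int_0^1x(1-ux)^{-1}du$, both sides being infinite at $x=1$. Apply this to each jump before $t$ in (1.2). By Tonelli's theorem,

$$1-F(t)=(1-\Delta A(t))\exp\Big(-\int_0^1\!\!\int_{[0,t)}\frac{dA}{1-u\Delta A}\,du\Big)$$

for $(F,A)=(\hat F,\hat A)$ and for $(F,A)=(F_0,A_0)$. In the second case the exponential equals $1-F_0(t-)\ge p$, so the double integral is finite. Now use $|ae^{-v}-be^{-w}|\le|a-b|+|v-w|$, which holds for $a,b\in[0,1]$, $0\le v\le\infty$ and $0\le w<\infty$. ∎

**Lemma 2.2.** *Suppose (A1)–(A3) and (1.4) are satisfied. Let $J\subset[0,t]$ be a Borel set and let $0\le u<1$, with $u=0$ if $t\in J$. Then for every $n\ge1$,*

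$$\|1_{B_n}D_u(J)\|_4\le\frac{\kappa}{\sqrt n},\qquad\text{where }\ \kappa=\frac{2K\alpha(t)+2K+5}{p^2}.$$

*Proof.* For $s\in J$ put

$$\xi_j(s)=1_{\{T_j\ge s\}}-u1_{\{T_j=s,\,\delta_j=1\}},\qquad r(s)=E\xi_1(s),$$

$$R(s)=c(s)(1-u\Delta\alpha(s))+\sum_{j=1}^n\xi_j(s).$$

Since $u=0$ or $s<t$, we have $1_{\{T_j\ge t\}}\le\xi_j(s)\le1$. We work on the event $B_n$, so that $r\ge p$ and $R\ge np/2$ throughout $J$. By (2.1) and (1.3),

$$r=y\,(1-u\Delta A_0),\qquad R=(c+Y)(1-u\Delta\hat A).$$

Hence $D_u(J)=\int_J(c\,d\alpha+dN)/R-\int_Jy\,dA_0/r$, which we split as

$$D_u(J)=\int_J\frac{c\,d\alpha}{R}+\Big(\int_J\frac{dN}{nr}-\int_J\frac{y\,dA_0}{r}\Big)+\int_J\frac{nr-R}{nrR}\,dN.\tag{2.4}$$

The first term lies between $0$ and $2K\alpha(t)/(np)$.

By (2.1), the second term is the average of the i.i.d. variables $\delta_i1_J(T_i)/r(T_i)$, read as $0$ when $T_i\notin J$, minus their mean. These variables lie in $[0,1/p]$, so by (2.2) this term has norm at most $1/(p\sqrt n)$.

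The third term is bounded in absolute value by

$$\frac{2}{n^2p^2}\sum_{i=1}^n1_J(T_i)\,|R(T_i)-nr(T_i)|.\tag{2.5}$$

When $T_i=s\in J$, separating the prior term and the $i$-th observation gives

$$|R(s)-nr(s)|\le K+1+\Big|\sum_{j\ne i}(\xi_j(s)-r(s))\Big|.$$

The observations with $j\ne i$ are independent of $T_i$. So (2.2), applied conditionally on $T_i$, shows that each of the $n$ summands in (2.5) has norm at most $K+1+\sqrt n\le(K+2)\sqrt n$. Thus (2.5) has norm at most $2(K+2)/(p^2\sqrt n)$.

Adding the three bounds and using $p\le1\le n$ proves the lemma. ∎

Taking $u=0$ and $J=[0,t]$ in lemma 2.2 gives

$$\|1_{B_n}(\hat A(t)-A_0(t))\|_4\le\frac{\kappa}{\sqrt n}.\tag{2.6}$$

Since $\kappa$ does not depend on $u$, the two lemmas and Minkowski's integral inequality give

$$\|1_{B_n}(\hat F(t)-F_0(t))\|_4\le\frac{2\kappa}{\sqrt n}.\tag{2.7}$$

**Theorem 2.3.** *Suppose (A1)–(A3) and (1.4) are satisfied. Then for every $n\ge1$,*

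$$E[\hat A_{c,\alpha}(t)-A_0(t)]^2\le\frac{\gamma_t}{n},\qquad\text{where }\ \gamma_t=\kappa^2+\frac{16}{p^4}\Big(\alpha(t)+\frac2p\Big)^2.$$

*Proof.* By (2.6), the event $B_n$ contributes at most $\kappa^2/n$ to the expectation. At the $k$-th largest of $T_1,\cdots,T_n$ we have $Y\ge k$, whether or not there are ties. Therefore

$$0\le\hat A(t)\le\alpha(t)+\sum_{k=1}^n\frac1k\le\alpha(t)+2\sqrt n.$$

As $0\le A_0(t)\le1/p$, the squared error never exceeds $n(\alpha(t)+2/p)^2$. Multiplying this by (2.3) bounds the contribution of $B_n^c$. ∎

**Corollary 2.4.** *Suppose (A1)–(A3) and (1.4) are satisfied. Then for every $n\ge1$,*

$$E[\hat F_{c,\alpha}(t)-F_0(t)]^2\le\frac{4\kappa^2}{n}+\frac{16}{p^4n^2}.$$

*Proof.* Use (2.7) on $B_n$. On $B_n^c$, use $|\hat F(t)-F_0(t)|\le1$ and (2.3). ∎

## 3. Almost sure consistency.

We now write $\hat A_n$ and $\hat F_n$ for the estimators (1.3) computed from the first $n$ observations.

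**Lemma 3.1.** *Suppose (A1), (A2) and (1.4) are satisfied. If $Z_n$ are random variables with $\|1_{B_n}Z_n\|_4=O(n^{-1/2})$, then $Z_n\to0$ almost surely.*

*Proof.* By (2.3) and the hypothesis, the $n$-th term of the nonnegative series $\sum_n(1_{B_n^c}+1_{B_n}Z_n^4)$ has expectation $O(n^{-2})$. The series therefore converges almost surely. Wherever it converges, $B_n$ occurs for all large $n$ and $Z_n\to0$. ∎

Applying lemma 3.1 to (2.6) and to (2.7) proves the remaining two results.

**Theorem 3.2.** *Suppose (A1)–(A3) and (1.4) are satisfied. Then $\hat A_n(t)\to A_0(t)$ almost surely as $n\to\infty$.*

**Corollary 3.3.** *Suppose (A1)–(A3) and (1.4) are satisfied. Then $\hat F_n(t)\to F_0(t)$ almost surely as $n\to\infty$.*
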